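\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Extremal Laws for Gaussian Sums of Rank-One Matrices and for Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=\sum_k g_kv_kv_k^*$, where the $g_k$ are independent standard Gaussian variables and the $v_k$ are arbitrary vectors in $\C^n$. Let $\sigma_*^2$ be the largest variance of $\ip{x}{Xx}$ over unit vectors, and assume that $\|\E X^2\|=o(\sigma_*^2\log n)$. We prove that $\E\lambda_{\max}(X)\le(1+o(1))\sigma_*\sqrt{2\log n}$. Whenever this bound is asymptotically attained, the largest eigenvalues converge to a Poisson process and $\lambda_{\max}(X)$ has Gumbel fluctuations. Attainment is equivalent to a deterministic condition on the vectors. As a consequence, the Laplacian with standard Gaussian edge weights obeys the Gumbel law on every growing sequence of vertex-transitive graphs of positive degree, and on every sequence of regular graphs whose degree tends to infinity. It can fail to do so on $2$-regular graphs. The limit theorem extends to non-Gaussian coefficients when every summand has norm at most $\sigma_*(\log n)^{-5}$.
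\end{abstract}

\section{Introduction}

The top of the spectrum of a random Laplacian decides when the semidefinite relaxations of $\mathbb{Z}_2$ synchronization and of community detection are exact \cite{Ban}. It is also one of the simplest places where the Tracy--Widom law gives way to the Gumbel law. The same happens for circulant matrices \cite{BS,Mec} and for Anderson Hamiltonians on a lattice \cite{Ast,BK}. In each of these models the proof starts from a preferred basis, in which the matrix is nearly diagonal or nearly a direct sum of small independent blocks.

Arenas-Velilla and P\'erez-Abreu \cite{AP} proposed to deduce the Gumbel law for the Gaussian Laplacian of the complete graph from first-order information, namely the law of large numbers of Ding and Jiang \cite{DJ} and Sudakov minoration. Their argument contains an error and their centering is not the correct one. The limit theorem was later obtained with resolvent methods by Campbell, Luh and O'Rourke \cite{CLO1,CLO2}.

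The purpose of this paper is to show that first-order information does imply the Gumbel law, and that the reason is not special to the complete graph. What matters is that a Laplacian is a sum of independent matrices of rank one. No preferred basis is needed.

More specifically, let $v_1,\dots,v_N$ be nonzero vectors in $\C^n$, let $A_0$ be a deterministic Hermitian matrix, and let $g=(g_k)$ be a standard real Gaussian vector. All of these may depend on $n$. Put
\begin{equation}\label{model}
H=A_0+X,\qquad X=\sum_{k=1}^N g_kA_k,\qquad A_k=v_kv_k^*,
\end{equation}
and
\[
\sigma^2=\|\E X^2\|=\Big\|\sum_{k\ge1} A_k^2\Big\|,\qquad
\sigma_*^2=\max_{|x|=1}\Var\ip{x}{Xx}=\max_{|x|=1}\sum_k|\ip{v_k}{x}|^4 .
\]
Always $\sigma_*\le\sigma$. The \textit{Gaussian Laplacian} of a simple graph $G$ is the case
\begin{equation}\label{lap}
L=\sum_{\{i,j\}\in E(G)}g_{ij}(e_i-e_j)(e_i-e_j)^*.
\end{equation}
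We consider two assumptions as $n\to\infty$.

\begin{con}\label{c1}
$\sigma+\|A_0\|=o(\sigma_*\sqrt{\log n})$.
\end{con}

\begin{con}\label{c2}
$\E\lambda_{\max}(X)\ge(1-o(1))\,\sigma_*\sqrt{2\log n}$.
\end{con}

Condition \ref{c1} holds for \eqref{lap} on every graph with an edge, and we show that it implies the inequality opposite to Condition \ref{c2}. Our main result, Theorem \ref{main}, states that under the two conditions
\[
\frac{\sqrt{2\log n}}{\sigma_*}\big(\lambda_{\max}(H)-\E\lambda_{\max}(H)\big)+\gamma
\]
converges to the standard Gumbel law, where $\gamma$ is Euler's constant, and that the largest eigenvalues jointly converge to a Poisson process.

The theorem applies to \eqref{lap} on all vertex-transitive graphs of positive degree, such as cycles, tori, hypercubes and other Cayley graphs, and on all regular graphs of growing degree. It also applies to a Gaussian diagonal matrix plus an arbitrary Hermitian matrix of norm $o(\sqrt{\log n})$, and to white noise in the lowest Landau level. In general the centering is given only through $\E\lambda_{\max}(H)$. We compute it for regular graphs of degree at least $\log^2n$.

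Section 2 recalls earlier results and the tools we use. In Section 3 we prove non-asymptotic estimates for one and for two large eigenvalues. In Section 4 we deduce that the top eigenvectors are uncoupled and have maximal variance, and we give the deterministic form of Condition \ref{c2}. The limit theorem is proved in Section 5 and applied in Section 6.

\section{On the known results}

\subsection{The complete graph}

Let $G$ be the complete graph. The spectral distribution of $L/\sqrt n$ converges to the free convolution of the semicircle and Gaussian laws \cite{BDJ}, and $\lambda_{\max}(L)/\sqrt{2n\log n}\to1$ in probability \cite{DJ}. Since here $\sigma_*^2\sim n$, the latter result is Condition \ref{c2}. It is shown in \cite{CLO1} that the largest eigenvalues of $L/\sqrt n$ have Poisson statistics around
\begin{equation}\label{beta}
\beta_n=\sqrt{2\log n}-\frac{\log\log n+\log4\pi-2}{2\sqrt{2\log n}},
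\end{equation}
and \cite{CLO2} extends this to sub-Gaussian weights.

\subsection{General Gaussian matrices}

Matrix concentration gives $\E\lambda_{\max}(X)\le\sigma\sqrt{2\log n}$ for arbitrary Hermitian coefficients. For the Laplacian of the complete graph this is too large by a factor $\sqrt2$. For matrices with independent entries, Bandeira and van Handel \cite{BvH} proved that $\E\|X\|\le C(\sigma+\sigma_*\sqrt{\log n})$. Bandeira, Boedihardjo and van Handel \cite{BBvH} showed that this is false for general coefficients, and identified a regime in which the spectral edge is given by free probability. Operators on Fock space, which appear in our Section 3, are used for matrix concentration in \cite{BKNPW}. These results concern the size of the norm, while our subject is its limiting law far outside the free spectrum.

\subsection{Notation and tools}

In all proofs of Sections 3--5, and in their auxiliary statements, we normalize
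\[
\sigma_*=1,\qquad u=\sqrt{2\log n}.
\]
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $\psi_i$. Define
\[
w(x,y)=\sum_k|\ip{v_k}{x}|^2|\ip{v_k}{y}|^2\le|x|^2|y|^2,\qquad w_{ij}=w(\psi_i,\psi_j).
\]
Because the $A_k$ have rank one, this quantity has two meanings:
\begin{equation}\label{two}
w(x,y)=\E|\ip{x}{Xy}|^2=\Cov\big(\ip{x}{Xx},\ip{y}{Xy}\big).
\end{equation}
For a positive semidefinite matrix $M$ put $t(M)=(\ip{v_k}{Mv_k})_k\in\mathbb{R}^N$. The spectral theorem and the triangle inequality give $|t(M)|\le\tr M$. Also
\begin{equation}\label{flat}
|t(M)|^2\le\|M\|\sum_k|v_k|^2\ip{v_k}{Mv_k}\le\sigma^2\|M\|\tr M.
\end{equation}

We write w.h.p.\ for ``with probability tending to one''. In such statements $o(\cdot)$ denotes a deterministic bound. We use Gaussian concentration, the Sudakov--Fernique inequality, and the following standard facts \cite{Jan,Cha}. If $\phi$ is a polynomial of degree at most $q$ and $r\ge2$, then $\|\phi\|_r\le(r-1)^{q/2}\|\phi\|_2$ for the Gaussian measure. If $g^\rho$ is a copy of $g$ having correlation $\rho\in[0,1]$ with $g$, and $F$ is Lipschitz, then
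\begin{equation}\label{hyp}
\E h(g)h(g^\rho)\le\|h\|_{1+\rho}^2,\qquad
\Cov(F(g),F(g^r))=\int_0^r\E\ip{\nabla F(g)}{\nabla F(g^\rho)}\,d\rho .
\end{equation}
Finally, we need the following consequence of the work of Liggett \cite{Lig}; see \cite[Section 3]{BL}.

\begin{teo}\label{liggett}
Let $\Pi$ be a point process on $\mathbb{R}$ that is almost surely nonempty and has finitely many points in $[0,\infty)$. Suppose that, for every $K>0$, its law is unchanged when independent $N(-K/2,K)$ variables are added to its points. Then $\Pi$ is distributed as a Poisson process with intensity $Ze^{-x}dx$, for some random $Z\in(0,\infty)$.
\end{teo}

\section{Non-asymptotic estimates for the largest eigenvalues}

We begin with a deterministic lemma. The matrix $\Sigma$ in its proof is a regularized version of Tyler's scatter matrix \cite{Tyl}, and the stability argument is of the kind used for logarithmic barriers in online learning. The point of the lemma is that the matrix $M_{J\setminus j}$ does not depend on $y_j$.

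\begin{lem}\label{loo}
Fix $\alpha>0$. To every finite list $J=(y_j)$ of nonzero vectors in $\C^n$ one can assign a matrix $M_J\succeq0$, with $\tr M_J=|J|$, so that for all scalars $c_j$
\[
\Big|\sum_jc_jy_j\Big|^2\le\Big(1+\frac1\alpha\Big)\sum_j|c_j|^2\ip{y_j}{(\alpha I+M_{J\setminus j})y_j}.
\]
\end{lem}

\begin{proof}
The function
\[
F_J(\Sigma)=\sum_j\log\ip{y_j}{\Sigma y_j}+\alpha\log\det\Sigma-\tr\Sigma
\]
is strictly concave on positive definite matrices, and tends to $-\infty$ at the boundary and at infinity. Its maximizer $\Sigma=\Sigma_J$ satisfies
\[
\sum_j\frac{y_jy_j^*}{\ip{y_j}{\Sigma y_j}}+\alpha\Sigma^{-1}=I .
\]
Hence $M_J:=\Sigma-\alpha I\succeq0$. Multiplying by $\Sigma$ and taking traces gives $\tr M_J=|J|$. The sum in the last display is at most $I$, so by Cauchy--Schwarz
\[
\Big|\sum_jc_jy_j\Big|^2\le\sum_j|c_j|^2\ip{y_j}{\Sigma y_j}.
\]

Fix $j$, and let $\Sigma'=\Sigma_{J\setminus j}$ and $r=\ip{y_j}{\Sigma y_j}/\ip{y_j}{\Sigma'y_j}$. It remains to show that $r\le1+1/\alpha$. The gradient of $F_{J\setminus j}$ vanishes at $\Sigma'$ and equals $-y_jy_j^*/\ip{y_j}{\Sigma y_j}$ at $\Sigma$. We pair the difference of these gradients with $\Sigma-\Sigma'$. By concavity every term of $F_{J\setminus j}$ makes a nonpositive contribution. Keeping only the determinant term,
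\[
1-\frac1r\ge\alpha\tr\big[(\Sigma'^{-1}-\Sigma^{-1})(\Sigma-\Sigma')\big]=\alpha\sum_i\frac{(r_i-1)^2}{r_i},
\]
where the $r_i$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. Since $r\le\max_ir_i$, for $r>1$ the right side is at least $\alpha(r-1)^2/r$. Thus $\alpha(r-1)\le1$.
\end{proof}

We identify the $p$-th Wiener chaos of $g$, with values in a space of matrices with $n$ rows and the Hilbert--Schmidt norm, isometrically with the symmetric matrix-valued functions $f$ on $\{1,\dots,N\}^p$. Left multiplication by $X$ then equals $\mathcal C+\mathcal C^*$, where
\[
(\mathcal Cf)(k_1,\dots,k_{p+1})=\frac1{\sqrt{p+1}}\sum_{j=1}^{p+1}A_{k_j}f(k_1,\dots,\widehat{k_j},\dots,k_{p+1})
\]
is the creation operator \cite{Jan}.

\begin{lem}\label{creation}
For $f$ in the $p$-th chaos, $\|\mathcal Cf\|\le(\sigma+\sqrt{\kappa p})\|f\|$ with $\kappa=1$. If $f$ takes values in the antisymmetric matrices $F^T=-F$, the same holds with $\kappa=\sqrt3/2$.
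\end{lem}

\begin{proof}
Every value $F$ of $f$ satisfies $|t(FF^*)|\le\kappa\|F\|_{\HS}^2$. For $\kappa=1$ this was noted in Section 2. If $F$ is antisymmetric, its nonzero singular values come in pairs, so $FF^*$ is a nonnegative combination of orthogonal projections $P$ of rank two. For $y$ uniform on the complex unit sphere of the range of $P$ we have $\E|\ip{v}{y}|^4=|Pv|^4/3$. Therefore $|t(P)|^2=3\,\E w(y,y)\le3$, that is, $|t(P)|\le\frac{\sqrt3}2\tr P$.

Now apply Lemma \ref{loo} to each column of $(\mathcal Cf)(k_1,\dots,k_{p+1})$, with the list $v_{k_1},\dots,v_{k_{p+1}}$. After summing over the indices, the $p+1$ values of $j$ contribute equally. Hence
\begin{align*}
\|\mathcal Cf\|^2&\le\Big(1+\frac1\alpha\Big)\sum_{S\in\{1,\dots,N\}^p}\sum_k\ip{v_k}{(\alpha I+M_S)v_k}\ip{v_k}{f(S)f(S)^*v_k}\\
&\le\Big(1+\frac1\alpha\Big)(\alpha\sigma^2+\kappa p)\|f\|^2,
\end{align*}
where we used Cauchy--Schwarz and $|t(M_S)|\le p$. Take the infimum over $\alpha$.
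\end{proof}

Write $x\wedge y=(xy^T-yx^T)/\sqrt2$. The matrices $\psi_i\wedge\psi_j$, $i<j$, form an orthonormal basis of the antisymmetric matrices. Part (b) of the next theorem plays the role of Minami's estimate \cite{Min}. What matters is that its constant $\sqrt3$ is smaller than the constant $2$ in part (a).

\begin{teo}\label{tails}
Let $H$ be as in \eqref{model}, with $\sigma_*=1$. Let $0<\delta\le1$ and $E\ge0$.
\begin{enumerate}
\item[(a)] We have
\[
\big\|\E\,\mathbf 1\{|H|\ge\|A_0\|+E\}\big\|\le\exp\Big(\frac{6\sigma^2}{\delta^2}-\frac{E^2}{2(1+\delta)^2}\Big).
\]
\item[(b)] If $f$ is an antisymmetric matrix depending affinely on $g$, then
\[
\E\sum_{i<j:\ \lambda_j\ge\|A_0\|+E}|\ip{\psi_i\wedge\psi_j}{f}|^2\le\exp\Big(\frac{6\sigma^2}{\delta^2}-\frac{E^2}{\sqrt3(1+\delta)^2}\Big)\E\|f\|_{\HS}^2 .
\]
\end{enumerate}
\end{teo}

\begin{proof}
For (a), let $\mathbf H=H$, let $\kappa=1$, and let $f$ be a constant vector. For (b), let $\kappa=\sqrt3/2$ and let $\mathbf HF=\frac12(HF+FH^T)$ act on antisymmetric matrices. This is the orthogonal projection of $HF$ onto that space, and $\psi_i\wedge\psi_j$ is an eigenvector with eigenvalue $(\lambda_i+\lambda_j)/2$.

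In both cases $\mathbf H$ is self-adjoint and block tridiagonal in the chaos decomposition. Its diagonal blocks have norm at most $\|A_0\|$. By Lemma \ref{creation}, the blocks joining levels $p$ and $p+1$ have norm at most
\[
\sigma+\sqrt{\kappa p}\le s\sqrt{p+q+1},\qquad s^2=(1+\delta)\kappa,\quad q=\lfloor\sigma^2/(\delta\kappa)\rfloor .
\]
Let $\zeta$ be a standard Gaussian variable and let $h_p$ be the orthonormal Hermite polynomials. Multiplication by $T=\|A_0\|+s\zeta$ has nonnegative entries in this basis, and the entry joining $h_{q+p}$ and $h_{q+p+1}$ is $s\sqrt{p+q+1}$.

Let $f_0,f_1$ be the chaos components of $f$ and put $\phi=\|f_0\|h_q+\|f_1\|h_{q+1}$. By induction on $m$, the norm of the $p$-th component of $\mathbf H^mf$ is at most the coefficient of $h_{q+p}$ in $T^m\phi$. So $\|\mathbf H^mf\|^2\le\E T^{2m}\phi^2$. Summing the series for $\cosh$ and using H\"older's inequality and hypercontractivity, we get for $\theta\ge0$
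\[
\E\ip{f}{\cosh(\theta\mathbf H)f}\le\|\cosh\theta T\|_{1+\delta}\|\phi\|_{2+2/\delta}^2
\le e^{\theta\|A_0\|+(1+\delta)^2\kappa\theta^2/2}\Big(1+\frac2\delta\Big)^{q+1}\|f\|^2 .
\]
Since $\sigma\ge1$, we have $2(1+2/\delta)^{q+1}\le e^{6\sigma^2/\delta^2}$. Both claims follow from Markov's inequality with $\theta=E/((1+\delta)^2\kappa)$.
\end{proof}

\begin{cor}\label{asym}
Assume Condition \ref{c1}. For each fixed $x>0$,
\begin{equation}\label{one}
\|\E\,\mathbf 1\{|H|\ge xu\}\|\le n^{-x^2+o(1)},
\end{equation}
so the expected number of eigenvalues of modulus at least $xu$ is at most $n^{1-x^2+o(1)}$. The same holds for $X$. Moreover $\E\|X\|\le(1+o(1))u$, and $\|X\|\le(1+o(1))u$ w.h.p.
\end{cor}

\begin{proof}
Let $\delta\to0$ slowly in Theorem \ref{tails}(a). For the last sentence take $x>1$ and use Gaussian concentration for the $1$-Lipschitz function $\|X\|$.
\end{proof}

\section{On the eigenvectors of the largest eigenvalues}

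For a unit vector $z$ put $B_z=\sum_k|\ip{v_k}{z}|^2A_k$. Then $\ip{x}{B_zx}=w(x,z)$, and by Cauchy--Schwarz
\begin{equation}\label{B}
0\preceq B_z\preceq I,\qquad|\ip{x}{B_zy}|^2\le w(x,y).
\end{equation}
Let $\I=\{i:\lambda_i\ge0.999\,u\}$, and let $P$ be the corresponding spectral projection of $H$. In view of \eqref{two}, the next result says that an independent copy of $X$, compressed to the range of $P$, is nearly diagonal and has nearly independent diagonal entries.

\begin{prop}\label{uncoupled}
Under Condition \ref{c1}, w.h.p.
\[
|\I|\le n^{0.002},\qquad\sum_{i\ne j\in\I}w_{ij}\le n^{-0.04},\qquad\sum_{i\in\I}B_{\psi_i}\preceq2I .
\]
\end{prop}

\begin{proof}
The first bound follows from Corollary \ref{asym} and Markov's inequality.

We have $2(0.999)^2/\sqrt3>1.152$. So Theorem \ref{tails}(b) gives, for large $n$ and every $f$ allowed there,
\begin{equation}\label{minami}
\E\sum_{i<j\in\I}|\ip{\psi_i\wedge\psi_j}{f}|^2\le n^{-1.152}\,\E\|f\|_{\HS}^2 .
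\end{equation}
Write $c_{ik}=\ip{\psi_i}{v_k}$. For $f=v_k\wedge Hv_k$ the inner product in \eqref{minami} is $(\lambda_j-\lambda_i)c_{ik}c_{jk}$, and $\E\|f\|_{\HS}^2\le(\sigma^2+\|A_0\|^2)|v_k|^4$. Since $\sum_k|v_k|^4\le n\sigma^2=n^{1+o(1)}$, summing over $k$ shows that w.h.p.
\begin{equation}\label{far}
\sum_{i<j\in\I}(\lambda_i-\lambda_j)^2w_{ij}\le n^{-0.15}.
\end{equation}

Close pairs of eigenvalues are handled by convexity. Let $U$ be the set of $g$ for which the number of distinct eigenvalues is maximal. This number is the rank of the matrix $(\tr H^{i+j})_{0\le i,j<n}$, so $U$ is open and has full measure. On $U$ the multiplicities are locally constant and the eigenvalues are smooth. The eigenspace of a multiple eigenvalue is then orthogonal to every $v_k$, since otherwise the rank-one perturbation $A_k$ would split it. Such an eigenvalue $\lambda_i$ is locally constant and has $w_{ij}=0$ for all $j$. With the convention $0/0=0$, second-order perturbation theory gives, for $S_m=\lambda_1+\dots+\lambda_m$,
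\[
\Delta S_m=2\sum_{i\le m<j}\frac{w_{ij}}{\lambda_i-\lambda_j}\quad\text{on }U.
\]
The function $S_m$ is convex and Lipschitz, so its distributional Laplacian is a nonnegative measure. Integrating it by parts against the Gaussian density,
\[
2\,\E\sum_{j>m}\frac{w_{mj}}{\lambda_m-\lambda_j}\le\E\ip{g}{\nabla S_m}=\E\sum_{i\le m}\ip{\psi_i}{X\psi_i}\le m\,\E\|X\| .
\]
Summing over $m\le n^{0.002}$, we find that $\sum_{i<j\in\I}w_{ij}/(\lambda_i-\lambda_j)\le n^{0.005}$ w.h.p. By \eqref{far} and H\"older's inequality, $\sum_{i<j\in\I}w_{ij}\le(n^{-0.15})^{1/3}(n^{0.005})^{2/3}$. This gives the second bound.

For the third bound write $B_i=B_{\psi_i}$. For every matrix $M$ we have $\sum_k|\ip{v_k}{Mv_k}|^2\le\sum_k|v_k|^2|Mv_k|^2\le\sigma^2\|M\|_{\HS}^2$. By duality, $\|\sum_kz_kA_k\|_{\HS}\le\sigma|z|$ for $z\in\C^N$. Hence
\begin{align*}
\sum_{k,l}\tr(A_kA_l)\,|c_{ik}c_{jl}-c_{il}c_{jk}|^2&=2\tr(B_iB_j)-2\Big\|\sum_kc_{ik}\overline{c_{jk}}A_k\Big\|_{\HS}^2\\
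&\ge2\tr(B_iB_j)-2\sigma^2w_{ij}.
\end{align*}
Apply \eqref{minami} to $f=v_k\wedge v_l$, and note that $\sum_{k,l}\tr(A_kA_l)|v_k|^2|v_l|^2\le n\sigma^4$. Together with the second bound this yields $\sum_{i\ne j\in\I}\tr(B_iB_j)\le n^{-0.03}$ w.h.p.

By \eqref{B}, $\|B_iB_j\|^2\le\tr(B_iB_j)$. Therefore $\sum_{i\ne j\in\I}\|B_iB_j\|\le|\I|\,n^{-0.015}\le1$. So $B=\sum_{i\in\I}B_i$ satisfies $B^2\preceq B+I$, which implies $B\preceq2I$.
\end{proof}

We next show that the top eigenvectors nearly maximize the variance. The intuition is that after a small resampling of $g$, only directions of maximal variance can climb back to height $u$.

\begin{prop}\label{variance}
Assume Condition \ref{c1} and let $\epsilon_n\to0$. Then w.h.p.\ $w_{ii}\ge1-o(1)$ for all $i$ with $\lambda_i\ge(1-\epsilon_n)u$.
\end{prop}

\begin{proof}
Fix $0<\tau<1/2000$ and let $Y'$ be an independent copy of $X$. Then
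\[
X'=\sqrt{1-\tau}\,X+\sqrt\tau\,Y',\qquad Y=\sqrt\tau\,X-\sqrt{1-\tau}\,Y'
\]
are independent copies of $X$, and $X=\sqrt{1-\tau}\,X'+\sqrt\tau\,Y$. Put $H'=A_0+X'$. All estimates below hold w.h.p.

For a fixed unit vector $x$, the function $|Xx|$ is $1$-Lipschitz in $g$ and has mean at most $\sigma$. So for any $n^{r+o(1)}$ unit vectors independent of $X$,
\begin{equation}\label{union}
\max|Xx|\le(\sqrt r+o(1))u .
\end{equation}
Let $\psi$ be any of the eigenvectors in the statement. By Corollary \ref{asym} there are $n^{o(1)}$ of them, and $X\psi=u\psi+o(u)$. By \eqref{union}, $|Y'\psi|=o(u)$. Thus, uniformly in $\psi$,
\begin{equation}\label{approx}
H'\psi=\sqrt{1-\tau}\,u\psi+o(u),\qquad Y\psi=\sqrt\tau\,u\psi+o(u).
\end{equation}

Let $(\varphi_j)_{j\in\J}$ be the eigenvectors of $H'$ whose eigenvalues lie within $\eta_nu$ of $\sqrt{1-\tau}\,u$, where $\eta_n\to0$ slowly. Then $|\J|\le n^{\tau+o(1)}$, and Proposition \ref{uncoupled} for $H'$ applies to these vectors. By \eqref{approx}, the projection $\psi'=\sum_{j\in\J}c_j\varphi_j$ of $\psi$ onto their span satisfies $|\psi-\psi'|=o(1)$.

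Put $s_j^2=w(\varphi_j,\varphi_j)\le1$ and condition on $H'$. By \eqref{two}, the off-diagonal part of $(\ip{\varphi_i}{Y\varphi_j})_{i,j\in\J}$ has norm $o(1)$. A union bound gives $\ip{\varphi_j}{Y\varphi_j}\le s_j(\sqrt\tau+o(1))u$ for all $j\in\J$. On the other hand, \eqref{approx} and $\|Y\|\le2u$ give $\ip{\psi'}{Y\psi'}=(\sqrt\tau+o(1))u$. Hence $\sum_j|c_j|^2s_j\ge1-o(1)$, and so
\begin{equation}\label{good}
\sum_{j\in\J}|c_j|^2s_j^4\ge1-o(1).
\end{equation}

It remains to transfer this information to $\psi$. By \eqref{union} for $Y$, we have $|H\varphi_j-(1-\tau)u\varphi_j|\le(\tau+o(1))u$. Therefore $|\varphi_j-P\varphi_j|\le2000\tau+o(1)$. Write $B_j=B_{\varphi_j}$ and decompose
\[
\ip{P\varphi_j}{B_j\psi}=c_js_j^2+\sum_{i\in\J\setminus\{j\}}c_i\ip{\varphi_j}{B_j\varphi_i}+\ip{\varphi_j}{B_j(\psi-\psi')}+\ip{P\varphi_j-\varphi_j}{B_j\psi}.
\]
We regard each term as a vector in $\ell^2(\J)$. The first has norm $1-o(1)$ by \eqref{good}. The second has norm $o(1)$ by \eqref{B} and Proposition \ref{uncoupled}. That proposition also gives $\sum_j|B_jx|^2\le2|x|^2$ for every $x$, so the last two terms have norms $o(1)$ and at most $3000\tau+o(1)$.

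Finally, \eqref{B} and Bessel's inequality give
\[
\sum_{j\in\J}|\ip{P\varphi_j}{B_j\psi}|^2\le\sum_{j\in\J}w(P\varphi_j,\psi)\le\sum_k|Pv_k|^2|\ip{v_k}{\psi}|^2=\sum_{i\in\I}w(\psi_i,\psi).
\]
The last sum is $w(\psi,\psi)+o(1)$ by Proposition \ref{uncoupled} for $H$. So $w(\psi,\psi)^{1/2}\ge1-3000\tau-o(1)$, and $\tau$ is arbitrarily small.
\end{proof}

We can now say what Condition \ref{c2} means for the vectors $v_k$. The near-maximizers of the variance must spread over $n^{1-o(1)}$ dimensions.

\begin{prop}\label{criterion}
Assume Condition \ref{c1}. Then Condition \ref{c2} holds if and only if there are random unit vectors $z=z_n$ such that
\begin{equation}\label{spread}
\sum_k|\ip{v_k}{z}|^4\ge(1-o(1))\sigma_*^2\quad\text{a.s.},\qquad\|\E zz^*\|\le n^{-1+o(1)} .
\end{equation}
\end{prop}

\begin{proof}
Assume \eqref{spread}, fix $0<\epsilon<1$, and take $m=\lfloor n^{1-\epsilon}\rfloor$ independent copies $z_i$ of $z$. By \eqref{flat}, $\E w(z_1,z_2)=|t(\E zz^*)|^2\le n^{-1+o(1)}$. The expected number of pairs with $w(z_i,z_j)>\epsilon$ is therefore $o(m)$. Deleting one vector from each such pair, we obtain at least $m/2$ deterministic vectors. The corresponding variables $\ip{z_i}{Xz_i}$ have variances $1-o(1)$ and covariances at most $\epsilon$. The Sudakov--Fernique inequality gives $\E\lambda_{\max}(X)\ge(1-\epsilon-o(1))u$.

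Conversely, assume Condition \ref{c2}. By concentration and Proposition \ref{variance}, w.h.p.\ both $\lambda_1\ge(1-o(1))u$ and $w_{11}\ge1-o(1)$. Let $z$ have the law of $\psi_1$ conditioned on this event, and use \eqref{one} with $x\uparrow1$.
\end{proof}

\section{Limiting law for the largest eigenvalues}

In this section Conditions \ref{c1} and \ref{c2} are in force. We write
\begin{equation}\label{constants}
a_n=\frac{\sqrt{2\log n}}{\sigma_*},\qquad b_n=\E\lambda_1-\frac{\gamma}{a_n},\qquad x_i=x_i(g)=a_n(\lambda_i-b_n).
\end{equation}
In our normalization $a_n=u$, and $b_n=(1+o(1))u$ by Corollary \ref{asym}.

We follow the strategy used by Biskup and Louidor \cite{BL} for the Gaussian free field, which is to show that every limit is invariant under independent displacements. In their setting a random shift remains. Here it is removed by the next estimate, an instance of Talagrand's $L^1$--$L^2$ method \cite{Tal,Cha}.

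\begin{prop}\label{noise}
For all large $n$, every $1$-Lipschitz function $\phi$ and every $r\in[0,1]$,
\[
\Cov\big(\phi(x_1(g)),\phi(x_1(g^r))\big)\le20\,n^{-(1-r)/10}.
\]
In particular $\Var x_1\le20$.
\end{prop}

\begin{proof}
Let $F=\phi(x_1)$, so that $|\partial_kF|\le u|\ip{v_k}{\psi_1}|^2$ almost everywhere. Then $\sum_k\|\partial_kF\|_2^2\le u^2$. By \eqref{one} and concentration,
\[
\|\E\psi_1\psi_1^*\|\le\|\E\,\mathbf 1\{H\ge u/2\}\|+\PP(\lambda_1<u/2)\le n^{-1/4+o(1)}.
\]
So \eqref{flat} gives $\sum_k\|\partial_kF\|_1^2\le u^2n^{-1/5}$ for large $n$. With $\theta=(1-\rho)/(1+\rho)$, interpolation and H\"older's inequality give
\[
\sum_k\|\partial_kF\|_{1+\rho}^2\le\Big(\sum_k\|\partial_kF\|_1^2\Big)^{\theta}\Big(\sum_k\|\partial_kF\|_2^2\Big)^{1-\theta}\le u^2n^{-(1-\rho)/10}.
\]
Insert this into \eqref{hyp} and use $u^2=2\log n$.
\end{proof}

Let $\I_1=\{i:\lambda_i\ge b_n-\sqrt u\}$ and $s_i=\sqrt{w_{ii}}$. By Corollary \ref{asym} and Proposition \ref{variance}, w.h.p.\ $|\I_1|\le n^{o(1)}$ and $s_i=1-o(1)$ for all $i\in\I_1$.

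\begin{prop}\label{displace}
Fix $K>0$ and let $\tilde g=(g+\sqrt Ku^{-1}g')/\sqrt{1+K/u^2}$, where $g'$ is an independent copy of $g$. On an extended probability space there are independent standard Gaussian variables $\zeta_i$, independent of $g$, with the following property. Let $y_1\ge y_2\ge\cdots$ list the numbers $x_i+\sqrt Ks_i\zeta_i-K/2$, $i\in\I_1$, followed by $-\infty$. Then for every $R$,
\[
\max_j\big|\max(x_j(\tilde g),-R)-\max(y_j,-R)\big|\to0\quad\text{in probability}.
\]
\end{prop}

\begin{proof}
Let $Y=\sum_kg_k'A_k$ and $V=\sqrt Ku^{-1}Y$. Let $P_1$ be the spectral projection of $H$ associated with $\I_1$, and let $Q=I-P$. All estimates below hold w.h.p.

We have $\|Y\|\le2u$. For every fixed $x>0$, \eqref{one} shows that the conditional mean of $\|\mathbf 1\{|Y|\ge xu\}P_1\|_{\HS}^2$ given $g$ is at most $|\I_1|n^{-x^2+o(1)}=o(1)$. Hence
\[
\|V\|\le2\sqrt K,\qquad\|VP_1\|=o(1).
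\]
By \eqref{two} and Proposition \ref{uncoupled}, the off-diagonal part of $PVP$ in the basis $(\psi_i)$ has norm $o(1/u)$.

Given $g$, the vector $(\ip{\psi_i}{Y\psi_i})_{i\in\I_1}$ is Gaussian with covariance $W=(w_{ij})$, so we may write it as $W^{1/2}\zeta$. Let $W_0$ be the diagonal part of $W$. The Powers--St{\o}rmer inequality gives
\[
\|W^{1/2}-W_0^{1/2}\|_{\HS}^2\le\tr|W-W_0|\le\sum_{i\ne j\in\I_1}w_{ij}=o(1).
\]
Thus $\ip{\psi_i}{Y\psi_i}=s_i\zeta_i+o(1)$ uniformly in $i\in\I_1$.

Let $D$ be the diagonal matrix on the range of $P_1$ with entries $\lambda_i+\sqrt Ks_i\zeta_i/u$, and let $H_2$ be the compression of $H+V$ to the orthogonal complement. We have shown that
\[
H+V=D\oplus H_2+(QVP_1+P_1VQ)+o(1/u)
\]
in operator norm. Moreover,
\[
QVP_1+P_1VQ\preceq\frac{u}{2000}Q+\frac{2000}{u}\|VP_1\|^2P_1=\frac u{2000}Q+o(1/u).
\]
Since $H\preceq0.999\,u$ on the range of $Q$, the matrix $H_2+\frac u{2000}Q$ is at most $b_n-\sqrt u+2\sqrt K$. By interlacing and the min-max theorem, uniformly in $j$,
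\[
\lambda_j(D)-o(1/u)\le\lambda_j(H+V)\le\max\big(\lambda_j(D),\,b_n-\sqrt u+2\sqrt K\big)+o(1/u),
\]
where $\lambda_j(D)=-\infty$ for $j>|\I_1|$.

Finally, $H+V=\sqrt{1+K/u^2}\,H(\tilde g)+o(1/u)$, because $\|A_0\|=o(u)$. This factor moves every eigenvalue by $O(1/u)$, and it moves those of size $(1+o(1))u$ by $(K/2+o(1))/u$. The claim follows.
\end{proof}

We come to the main result.

\begin{teo}\label{main}
Let $H$ be given by \eqref{model} and assume Conditions \ref{c1} and \ref{c2}. Let $a_n,b_n$ be as in \eqref{constants}. Then $b_n\sim\sigma_*\sqrt{2\log n}$, and for every fixed $m$ the vector $(a_n(\lambda_i-b_n))_{i\le m}$ converges in distribution to the $m$ largest points of a Poisson process with intensity $e^{-x}dx$. In particular,
\[
\PP\big(a_n(\lambda_{\max}(H)-b_n)\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R .
\]
\end{teo}

\begin{proof}
Let $\Pi_n=\sum_i\delta_{x_i}$, with the vague topology on $(-\infty,\infty]$. The points with $i\notin\I_1$ lie below $-u^{3/2}$ and may be ignored. Since $\E x_1=\gamma$ and $\Var x_1\le20$, the variables $x_1$ are tight and uniformly integrable.

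\textit{Tightness.} Fix $K$ and $\epsilon>0$. The vector $\tilde g$ has the law of $g$. So by Proposition \ref{displace} there is an $x$ with $\PP(y_1\le x)\ge1-\epsilon$ for large $n$. Let $p_i=\PP(x_i+\sqrt Ks_i\zeta_i-K/2>x\mid g)$. Since $\PP(y_1\le x\mid g)\le\exp(-\sum_ip_i)$, we get $\PP(\sum_ip_i>1)\le2\epsilon$. When $s_i\ge1/2$ we have $p_i\ge c(x,K)e^{-4x_i^2/K}$. As $K$ is arbitrary,
\begin{equation}\label{growth}
\sum_{i\in\I_1}e^{-cx_i^2}\quad\text{is tight for every }c>0 .
\end{equation}
Thus $(\Pi_n)$ is tight. Every subsequential limit $\Pi$ is nonempty and has a finite largest point, and by Fatou's lemma $\sum_{x\in\Pi}e^{-cx^2}<\infty$ almost surely.

\textit{Invariance.} Use \eqref{growth} with $c<1/(2K)$. It shows that the probability that some point below $-R$ is displaced above a given level tends to zero when $n\to\infty$ and then $R\to\infty$. The same holds for $\Pi$. Above $-R$ the number of points is tight, and $s_i\to1$.

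Apply Proposition \ref{displace} with two independent choices of $g'$, giving $\tilde g$ and $\hat g$. Along the subsequence, $(\Pi_n(\tilde g),\Pi_n(\hat g))$ converges to $(\tilde\Pi,\hat\Pi)$, where $\tilde\Pi$ and $\hat\Pi$ are obtained from the same $\Pi$ by independent $N(-K/2,K)$ displacements. In particular $\tilde\Pi$ has the law of $\Pi$. By Theorem \ref{liggett}, $\Pi$ is a Poisson process with random intensity $Ze^{-x}dx$.

\textit{The intensity is deterministic.} Let $\phi=\arctan$. The correlation of $\tilde g$ and $\hat g$ is $r=(1+K/u^2)^{-1}$, and $(1-r)\log n\to K/2$. By Proposition \ref{noise},
\[
\Var\E[\phi(\max\tilde\Pi)\mid\Pi,Z]=\Cov\big(\phi(\max\tilde\Pi),\phi(\max\hat\Pi)\big)\le20e^{-K/20}.
\]
Given $Z$, the process $\tilde\Pi$ is again Poisson with intensity $Ze^{-x}dx$. Hence $\E[\phi(\max\tilde\Pi)\mid Z]=\Psi(Z)$, where $\Psi(z)=\E\phi(\log z+\mathcal G)$ and $\mathcal G$ is a standard Gumbel variable. It follows that $\Var\Psi(Z)\le20e^{-K/20}$ for every $K$. Since $\Psi$ is strictly increasing, $Z$ is constant.

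By uniform integrability, $\gamma=\E\max\Pi=\log Z+\gamma$, so $Z=1$. Every subsequential limit is therefore the stated Poisson process.
\end{proof}

The fluctuations are only logarithmically small, so a Lindeberg argument removes the Gaussian assumption.

\begin{teo}\label{univ}
Assume that the Gaussian model \eqref{model} satisfies Conditions \ref{c1} and \ref{c2}. Let $\xi_k$ be independent real variables with mean zero and variance one such that $|\xi_k|\,|v_k|^2\le\sigma_*(\log n)^{-5}$ almost surely. Then the conclusion of Theorem \ref{main} holds for $A_0+\sum_k\xi_kA_k$, with the constants $a_n,b_n$ of the Gaussian model.
\end{teo}

\begin{proof}
Put $R=(\log n)^{-5}$, $\beta=u^{7/2}$ and $r_k=|v_k|^2$. Then $r_k\le R$, and $\beta R\le1$ for large $n$. For a Hermitian matrix $M$, let $M^{[j]}$ be its additive action on the $j$-th exterior power of $\C^n$. As a function of the coefficients, $T_j=\beta^{-1}\log\tr e^{\beta H^{[j]}}$ differs from $\lambda_1+\dots+\lambda_j$ by at most $j\log n/\beta=o(1/u)$.

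Stahl's theorem \cite{Sta} states that, for Hermitian $M$ and $B\succeq0$, one has $\tr e^{M+tB}=\int e^{ty}d\mu(y)$ for a positive measure $\mu$ on $[0,\|B\|]$. Since $0\preceq A_k^{[j]}\preceq r_k$, the derivatives of $\beta T_j$ in the $k$-th coefficient are the cumulants of a distribution on $[0,\beta r_k]$. Therefore
\[
0\le\partial_kT_j\le r_k,\qquad|\partial_k^2T_j|\le\beta r_k\,\partial_kT_j,\qquad|\partial_k^3T_j|\le(\beta r_k)^2\partial_kT_j .
\]
Also $\sum_kr_k\partial_kT_j\le\|(\sum_kA_k^2)^{[j]}\|\le j\sigma^2$.

Let $F=\phi\big((u(T_j-jb_n))_{j\le m}\big)$, where $\phi$ is bounded with three bounded derivatives, and let $D_k=\sum_{j\le m}\partial_kT_j$. Then $|\partial_k^3F|\le Cu\beta^2r_k^2D_k$. Changing the $k$-th coefficient by $t$ changes $D_k$ by a factor of at most $e^{\beta r_k|t|}$.

Under $\E_s$, let each coefficient independently equal $\xi_k$ with probability $s$ and $g_k$ otherwise. Then $\frac d{ds}\E_sF$ is the sum over $k$ of the mean effect of replacing $g_k$ by $\xi_k$. We expand to second order about zero in that coefficient. The first two moments agree, and $r_k\E|\eta|^3e^{\beta r_k|\eta|}\le CR$ for $\eta=\xi_k$ and $\eta=g_k$. Hence
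\[
\Big|\frac d{ds}\E_sF\Big|\le Cu\beta^2R\sum_kr_k\E_sD_k\le C'u\beta^2R\sigma^2=O(\sigma^2/u^2)\to0 .
\]
The partial sums of the top $m$ eigenvalues thus have the same joint limit in both models.
\end{proof}

\section{Laplacian matrices of graphs}

\begin{teo}\label{graphs}
Let $L$ be the Gaussian Laplacian \eqref{lap} of a simple $d$-regular graph on $n$ vertices, where $d=d_n\ge1$ and $n\to\infty$. The conclusion of Theorem \ref{main} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The graphs are vertex-transitive.
\item[(b)] The degree tends to infinity. In this case $\sigma_*\sim\sqrt d$.
\end{enumerate}
If $d\ge\log^2n$, one may take $a_n=\sqrt{2\log n/d}$ and $b_n=\sqrt d\,\beta_n$, with $\beta_n$ as in \eqref{beta}. The same limits hold for independent edge weights with mean zero and variance one that are bounded by $\frac12\sqrt d(\log n)^{-5}$.
\end{teo}

\begin{proof}
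The matrix $\sum_kA_k^2$ is twice the ordinary Laplacian of the graph, so $\sigma^2\le4d$. Testing on a coordinate vector gives $\sigma_*^2\ge d$. Thus Condition \ref{c1} holds, and by Proposition \ref{criterion} it is enough to check \eqref{spread}. Here $w(x,x)=\sum_{\{i,j\}\in E}|x_i-x_j|^4$, and $w(x,x)^{1/4}$ is a seminorm.

(a) Let $x$ be a unit vector with $w(x,x)=\sigma_*^2$. Obtain $y$ from $x$ by setting to zero the coordinates of modulus less than $1/\log n$. Then $w(x-y,x-y)\le8d/\log^2n=o(\sigma_*^2)$. So $y'=y/|y|$ has $w(y',y')\ge(1-o(1))\sigma_*^2$. It is supported on at most $\log^2n$ vertices, whence $y'y'^*\preceq\log^2n\cdot\operatorname{diag}(|y_i'|^2)$. Let $z$ be the image of $y'$ under a uniformly random automorphism. By transitivity, $\E zz^*\preceq(\log^2n/n)I$.

(b) Write $|x_i-x_j|^2=|x_i|^2+|x_j|^2-2\operatorname{Re}x_i\overline{x_j}$. For a unit vector $x$, the triangle inequality in $\ell^2(E)$ gives
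\begin{equation}\label{sup}
w(x,x)^{1/2}\le(d\|x\|_4^4+1)^{1/2}+\sqrt2\le\sqrt d\,\|x\|_\infty+3 .
\end{equation}
So $\sigma_*\sim\sqrt d$, and we take $z$ uniform among the coordinate vectors.

Suppose now that $d\ge\log^2n$. Write $\hat L=L/\sqrt d=D+W$, where $D=\operatorname{diag}(D_i)$ is the diagonal part, and put $r_i=We_i$. The $D_i$ are standard Gaussian, with covariance $1/d$ across edges and zero otherwise, so their covariance matrix has norm at most $2$. By \cite{BvH} and concentration, w.h.p.\ $\|W\|\le C$ and, for all $i$,
\[
|r_i|=1+o(1),\qquad\|r_i\|_4\le Cd^{-1/4},\qquad\|(D_j)_{j\sim i}\|_4\le Cd^{1/4}.
\]
Hence $|\hat Lr_i|\le C'$, while $\ip{e_i}{\hat Lr_i}=|r_i|^2$.

Let $\lambda=\lambda_{\max}(\hat L)\sim u$. By Proposition \ref{variance} and \eqref{sup}, the top eigenvector can be written as $\psi=e_i+o(1)$ for some $i$. Then
\[
(\lambda-D_i)\ip{e_i}{\psi}=\ip{r_i}{\psi}=\lambda^{-1}\ip{\hat Lr_i}{\psi}=\frac{1+o(1)}u .
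\]
In particular $\max_jD_j\sim u$. Conversely, if $j$ maximizes $D_j$, the test vector $e_j+r_j/u$ gives $\lambda\ge D_j+(1+o(1))/u$. Thus
\[
\lambda_{\max}(\hat L)=\max_iD_i+\frac{1+o(1)}{u}\qquad\text{w.h.p.}
\]
For $t\sim u$, the normal comparison lemma \cite[Section 4.2]{LLR} shows that $\PP(\max_iD_i\le t)$ differs from its value for independent variables by at most $Cn\exp(-t^2/(1+1/d))\to0$. The classical centering of Gaussian maxima is $\beta_n-1/u$. So $\sqrt d\,\beta_n$ also centers $\lambda_{\max}(L)$ at the standard Gumbel law, and it differs from the $b_n$ of \eqref{constants} by $o(1/a_n)$.

The last assertion follows from Theorem \ref{univ}.
\end{proof}

Case (a) includes the block Laplacian matrices of \cite{AP}, which correspond to disjoint unions of equal cliques, with any number of blocks of any size at least two.

\begin{remark}
Theorem \ref{main} also covers models without a graph.
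\begin{enumerate}
\item[(a)] Taking $v_k=e_k$, it applies to $A_0+\operatorname{diag}(g_1,\dots,g_n)$ for every Hermitian $A_0$ with $\|A_0\|=o(\sqrt{\log n})$. No sparsity or decay of $A_0$ is required.
\item[(b)] Let $\pi$ be an irreducible unitary representation of a compact group, of dimension $n$, and let $v$ be a unit vector. Let $X$ be the integral of $\pi(h)vv^*\pi(h)^*$ against white noise on the group. By Carath\'eodory's theorem, $X$ has the law of a finite sum \eqref{model}. Schur's lemma gives $\sigma^2=1/n$, and it gives \eqref{spread} for the orbit of a maximizer. So the theorem applies whenever $n\int|\ip{v}{\pi(h)v}|^4dh\gg1/\log n$. For a highest weight vector of $SU(2)$ the left side is $n/(2n-1)$. This model is white noise projected onto the lowest Landau level of the sphere.
\end{enumerate}
\end{remark}

\begin{remark}
None of the three hypotheses of Theorem \ref{main} can simply be dropped.
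\begin{enumerate}
\item[(a)] \textit{Condition \ref{c2}.} Let $q_\ell$ be the value of $\sigma_*^2$ for the cycle $C_\ell$. Then $q_3=9/2$, while the vector $(2,-1,0,-1)/\sqrt6$ shows that $q_4\ge41/9>q_3$. For $t\to\infty$ and $\ell=3,4$, take $\lceil1/p_\ell\rceil$ disjoint copies of $C_\ell$, where $p_\ell$ is the probability that the largest eigenvalue of one copy exceeds $t$. Theorem \ref{graphs}(a) applies to each of the two families, with centering $t$ and $a_n\sim t/q_\ell$. For their union, which is $2$-regular,
\[
\PP\big(t(\lambda_{\max}(L)-t)\le x\big)\to\exp\big(-e^{-x/q_3}-e^{-x/q_4}\big).
\]
This law is not of Gumbel type.
\item[(b)] \textit{Condition \ref{c1}.} In part (b) of the previous remark take the defining representation of the unitary group. Then $X$ is proportional to a GUE matrix with entries of variance one plus an independent standard Gaussian multiple of $I$. Its largest eigenvalue has Gaussian fluctuations.
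\item[(c)] \textit{Rank one.} Consider a diagonal matrix of standard Gaussian variables with common correlation $(\log n)^{-1/2}$. It satisfies both conditions, but its largest entry has Gaussian fluctuations.
\end{enumerate}
We do not treat the critical regime in which $\sigma$ is comparable to $\sigma_*\sqrt{\log n}$.
\end{remark}

\end{document}
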